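# Newton's Method in Real Arithmetic and the Global Behavior of Iterative Refinement for Generalized Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method for $Ax=\lambda Bx$, $e_s^Tx=1$, run in real arithmetic from a pair that need not be close to an eigenpair. We assume that $A$ and $B$ are real, $B$ is nonsingular, $B^{-1}A$ is diagonalizable, and a real solution exists. This covers every symmetric pencil with $B$ positive definite. In the absence of rounding errors, the iteration converges R-quadratically, or hits an eigenvalue exactly, from an open dense set of real starting pairs. Almost every other start gives unbounded eigenvalue approximations. Density cannot be improved to full measure: for a nonempty open set of nonsymmetric pencils, the failing starts form a nowhere dense set of positive measure. We prove full measure for pencils with real eigenvalues of order at most three, and leave it open for larger symmetric pencils. For simple eigenvalues and an idealized random model of rounding errors, the iterates from any start almost surely either reach a prescribed neighborhood of the solutions or tend to infinity.

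**Key words.** Newton's method, generalized eigenvalue problem, iterative refinement, inverse iteration, general convergence, riddled basin

**AMS subject classifications.** 65F15, 65H10, 37N30

## 1. Introduction

Our starting point is the use of iterative refinement to repair an unstable solver for the symmetric definite generalized eigenvalue problem $Ax=\lambda Bx$. Tisseur [17] bounded the forward and backward errors that Newton's method attains in floating point arithmetic. Her analysis requires the initial pair to lie within $1/(16\|B\|\|J_*^{-1}\|)$ of an eigenpair, where $J_*$ is the Jacobian at that eigenpair. But the initial pair comes from an unstable method, so nothing guarantees this. We ask what refinement does from an arbitrary start, in the real arithmetic in which it is run. In particular, can it fail on an open set of starts?

The analyses of this iteration by Peters and Wilkinson [15], Dongarra, Moler, and Wilkinson [8], Davies, Higham, and Tisseur [6], and Jarlebring [10] are local. So are recent analyses of Newton's method in mixed precision [5], [12]. Armentano et al. [2] obtain global guarantees by placing Newton steps inside a continuation method over $\mathbb C$. We know of no global result for the plain iteration over $\mathbb R$.

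Related methods give reason for doubt. Rayleigh quotient iteration converges from almost every start for symmetric matrices [14], but Batterson and Smillie [4] showed that it fails on open sets for real nonsymmetric ones. The scalar Newton method converges from almost every real start for a polynomial with only real zeros, by a theorem of Barna [3], but it can have attracting cycles otherwise. A method is called *generally convergent* if it converges from an open dense set of starts for an open dense set of problems. McMullen [13] proved that no rational root finder in one complex variable has this property in degree four or more. Reinke, Schleicher, and Stoll [16] disproved it for the Weierstrass method, which is itself a multivariate Newton method.

We first show that refinement does not fail on any open set. More precisely, if $B^{-1}A$ is real and diagonalizable and the equations have a real solution, then an open dense set of real starts is successful (Corollary 3.1). The Newton map doubles a certain volume. This alone proves nothing, because the map is two-to-one and folding can cancel the doubling exactly. The main step is to show that a connected open set can be folded only by passing through $\lambda=\infty$, and that part of it is then carried to a real eigenpair.

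Next, we show that the cancellation does occur on sets without interior. If a complex conjugate pair of eigenvalues is sufficiently isolated, and its eigenvectors can be normalized by $e_s^Tx=1$, then the failing starts have positive measure (Theorem 3.2). A random start then fails with positive probability, although every start is a limit of successful ones.

Section 2 analyzes the iteration in eigenvector coordinates. Section 3 derives the results for pencils, including almost everywhere convergence for three real eigenvalues and a result on random rounding errors. Section 4 gives two examples.

## 2. Newton's method in real arithmetic

### 2.1. Basics and notation

Let $A,B\in\mathbb R^{n\times n}$, fix $s$, and define
$$
F(x,\lambda)=\begin{bmatrix}(A-\lambda B)x\\ e_s^Tx-1\end{bmatrix},\qquad
V=\{(x,\lambda)\in\mathbb R^{n+1}: e_s^Tx=1\}.
$$
Let $J$ be the Jacobian of $F$. Started at $(x_0,\lambda_0)\in V$, Newton's method is
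$$
(A-\lambda_kB)x_{k+1}=(\lambda_{k+1}-\lambda_k)Bx_k,\qquad e_s^Tx_{k+1}=1. \tag{2.1}
$$
Algorithms 4.1 and 4.2 of [17] both implement (2.1). Arithmetic is exact except in section 3.4. The following assumption is in force throughout.

**Assumption 2.1.** *$B$ is nonsingular, $B^{-1}A$ is diagonalizable over $\mathbb C$, and $F$ has a real zero.*

It holds for every $s$ if $A$ is symmetric and $B$ is symmetric positive definite.

We call a start *successful* if either some $\lambda_k$ is an eigenvalue, in which case we stop, or all the iterates are defined and converge R-quadratically to a zero of $F$. Otherwise the start *fails*.

Let $P_\mu$ be the spectral projector of $B^{-1}A$ for the eigenvalue $\mu$. Let $\mu_1,\dots,\mu_m$ be the distinct eigenvalues for which $e_s^TP_\mu\ne0$. These are the eigenvalues that have an eigenvector with nonzero $s$th component, and at least one of them is real.

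The *weights* of $x$ are $w_j(x)=e_s^TP_{\mu_j}x$. These functionals are linearly independent, so $x\mapsto w(x)$ maps the real hyperplane $e_s^Tx=1$ onto
$$
W=\Big\{w\in\mathbb C^m:\ \sum_jw_j=1,\quad w_l=\overline{w_j}\ \text{ whenever }\ \mu_l=\overline{\mu_j}\Big\}.
$$
This is a real affine space of dimension $m-1$.

If $\lambda_k$ is not an eigenvalue, then $J(x_k,\lambda_k)$ is nonsingular if and only if $g_k=\sum_jw_j(x_k)/(\mu_j-\lambda_k)$ is nonzero. In that case
$$
\lambda_{k+1}=\lambda_k+\frac1{g_k},\qquad P_\mu x_{k+1}=\frac{\lambda_{k+1}-\lambda_k}{\mu-\lambda_k}\,P_\mu x_k. \tag{2.2}
$$
Multiplying the second equation by $(\mu-\lambda_k)e_s^T$ and summing over $\mu$ gives $\lambda_{k+1}=\sum_j\mu_jw_j(x_{k+1})$. If $m=1$, every start is therefore successful. For the rest of this section $m\ge2$.

After the first step the weights evolve by the map $f$ defined by
$$
\sigma(w)=\sum_j\mu_jw_j,\qquad g(w)=\sum_j\frac{w_j}{\mu_j-\sigma(w)},\qquad f_j(w)=\frac{w_j}{(\mu_j-\sigma(w))\,g(w)}. \tag{2.3}
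$$
Its domain $\Omega$ consists of the $w\in W$ with $\sigma(w)\notin\{\mu_1,\dots,\mu_m\}$ and $g(w)\ne0$. The affine function $\sigma$ is real and nonconstant. The rational function $g$ is real, and it is not identically zero because it is unbounded near the unit vector $e_i$ when $\mu_i$ is real. Hence $\Omega$ is open and has full measure in $W$.

Along an orbit we write
$$
w^{(k)}=f^k(w),\qquad \sigma_k=\sigma(w^{(k)}),\qquad \Delta_k=\sigma_{k+1}-\sigma_k=1/g(w^{(k)}).
$$
We call $(\operatorname{sign}\Delta_0,\dots,\operatorname{sign}\Delta_{k-1})$ the *itinerary* of length $k$. We also need
$$
W^*=\{w\in W: w_1\cdots w_m\ne0\},\qquad d\nu=\frac{dw}{|w_1\cdots w_m|},\qquad D(w)=-\sum_jw_j(\mu_j-\sigma(w))^2,
$$
where $dw$ is Lebesgue measure and $\nu$ is a measure on $W^*$. The letter $c$ denotes positive constants that depend only on the $\mu_j$ and may change from line to line.

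### 2.2. Volume

The next lemma says that $f$ multiplies a logarithmic volume form by a constant. Surface maps with this property are studied by Diller and Lin [7]. For the geometry of preimages under Newton's method for quadratic equations, compare Hubbard and Papadopol [9].

**Lemma 2.2.** *Let $w\in\Omega\cap W^*$, $w'=f(w)$, and $\Delta=\sigma(w')-\sigma(w)$. Then $w'\in W^*$ and*
$$
\det f'(w)=2\,\frac{w_1'\cdots w_m'}{w_1\cdots w_m}, \tag{2.4}
$$
$$
\Delta^2=D(w'),\qquad w_j=w_j'\,\frac{\mu_j-\sigma(w')+\Delta}{\Delta}. \tag{2.5}
$$
*In particular, $w$ is determined by $w'$ and the sign of $\Delta$.*

*Proof.* That $w'\in W^*$ is clear from (2.3). The determinant is unchanged if we extend $f$ to the complex hyperplane $\sum_jw_j=1$. There we use the local coordinates $t_j=\log(w_j/w_m)$, $j<m$, whose Jacobian determinant with respect to $w_1,\dots,w_{m-1}$ is $1/(w_1\cdots w_m)$. With $\sigma=\sigma(w)$,
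$$
t_j'=t_j-\log(\mu_j-\sigma)+\log(\mu_m-\sigma),\qquad \frac{\partial\sigma}{\partial t_j}=w_j(\mu_j-\sigma).
$$
Thus $\partial t'/\partial t$ is a rank-one modification of the identity, with determinant
$$
1+\sum_{j=1}^m w_j(\mu_j-\sigma)\Big(\frac1{\mu_j-\sigma}-\frac1{\mu_m-\sigma}\Big)=2.
$$
This proves (2.4). The second equation in (2.5) restates (2.3). The first follows from
$$
0=\Delta\sum_jw_j(\mu_j-\sigma)=\sum_jw_j'(\mu_j-\sigma(w')+\Delta)^2=\Delta^2-D(w').\qquad∎
$$

So $f$ is a local diffeomorphism on $\Omega\cap W^*$ that doubles $\nu$ locally and is at most two-to-one. Hence
$$
\nu(f^{-1}(E))\le\nu(E)\quad\text{for measurable }E\subset W^*. \tag{2.6}
$$
In particular, almost every $w$ has an infinite orbit in $W^*$ on which no $\sigma_k$ is an eigenvalue of $(A,B)$.

Let $\gamma$ and $\Gamma$ be the smallest and largest of the distances $|\mu_i-\mu_j|$, $i\ne j$. Define
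$$
\rho_i(w)=\sum_{j\ne i}\frac{|w_j|}{|w_i|},\qquad T_i=\Big\{w\in W:\ w_i\neq 0,\ \rho_i(w)<\frac{\gamma}{8\Gamma}\Big\},\qquad T=\bigcup_iT_i.
$$
If $\mu_i$ is real, $T_i$ is an open neighborhood of $e_i$. Otherwise $T_i$ is empty, since conjugate weights have equal moduli. In this notation, local quadratic convergence reads as follows.

**Lemma 2.3.** *If $w\in T_i$, then $|\sigma(w)-\mu_i|\le2\Gamma\rho_i(w)$. Moreover, either $\sigma(w)=\mu_i$, or $w\in\Omega$ and*
$$
\rho_i(f(w))\le(4\Gamma/\gamma)\rho_i(w)^2\le\rho_i(w)/2.
$$

*Proof.* From $1\ge|w_i|(1-\rho_i)$ we have $|w_i|\le2$. Hence
$$
|\sigma-\mu_i|=\Big|\sum_{j\ne i}w_j(\mu_j-\mu_i)\Big|\le2\Gamma\rho_i,
$$
and $|\sigma-\mu_j|\ge\gamma/2$ for $j\ne i$. If $\sigma\ne\mu_i$, then
$$
\sum_{j\ne i}\Big|\frac{w_j}{\mu_j-\sigma}\Big|\le\frac{4\Gamma}{\gamma}\rho_i^2\,\Big|\frac{w_i}{\mu_i-\sigma}\Big|.
$$
This gives both $g(w)\ne0$ and the bound. ∎

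The measure $\nu$ is infinite, but an orbit that avoids $T$ can reach only a polynomially growing part of it. To show this we put
$$
\Psi(w)=\sum_j\log\frac{\|w\|_\infty}{|w_j|}.
$$
Let $Z_k(L)$ be the set of $w\in W^*$ with $\Psi(w)\le L$ for which $w^{(0)},\dots,w^{(k)}$ are defined and lie outside $T$.

**Lemma 2.4.** *If $w\in Z_k(L)$, then $\Psi(w^{(k)})\le L+ck$. If $E\subset Z_k(L)$ is measurable and $f^k$ is at most $M$-to-one on $E$, then*
$$
\nu(E)\le c\,M\,2^{-k}(1+L+k)^{m-1}. \tag{2.7}
$$
*One may take for $M$ the number of itineraries of length $k$ that occur on $E$.*

*Proof.* Consider one step with $f(w)\notin T$. Let $d_j=|\mu_j-\sigma(w)|$, let $d_i$ be the smallest of these numbers, and let $d$ be the second smallest. Then $d\ge\gamma/2$, so $d_j\le d+\Gamma\le cd$ for all $j$.

The moduli of the entries of $f(w)$ are proportional to $a_j=|w_j|/d_j$. For $j\ne i$ we have $a_j\le\|w\|_\infty/d$. Since $f(w)\notin T_i$, we also have $a_i\le(8\Gamma/\gamma)\sum_{j\ne i}a_j$. Therefore
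$$
\max_ja_j\le c\|w\|_\infty/d,\qquad a_j\ge|w_j|/(cd)\quad\text{for all }j.
$$
Hence $\Psi(f(w))\le\Psi(w)+c$, which proves the first claim.

Now fix a real $\mu_i$ and use the coordinates $t_j=w_j/w_i$, $j\ne i$. Up to a constant, $\nu$ is the product of the measures $dt_j/|t_j|$ for the real eigenvalues and the planar measures $d^2t_j/|t_j|^2$ for the conjugate pairs. If $\Psi\le L'$, then $\big|\log|t_j|\big|\le L'$ for all $j$. So $\nu\{\Psi\le L'\}\le c(1+L')^{m-1}$. By (2.4) and the change of variables formula,
$$
2^k\nu(E)\le M\nu(f^k(E))\le M\nu\{\Psi\le L+ck\}.
$$
This is (2.7). The last claim follows from (2.5). ∎

### 2.3. Bounded orbits

Let $S$ be the set of $w\in W$ whose orbit enters $T$ after finitely many steps. It is open.

**Lemma 2.5.** *For every $R>0$ there is an integer $p$ with the following property. If $\sigma_0,\dots,\sigma_p$ are defined, monotone, and contained in $[-R,R]$, then one of $w^{(0)},\dots,w^{(p)}$ lies in $T$.*

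*Proof.* Suppose first that $\sigma_0,\dots,\sigma_m\in[-R,R]$ and $|\Delta_0|,\dots,|\Delta_{m-1}|\le\varepsilon\le1$. Let $q_l(z)=\prod_{r=1}^l(z-\sigma_{m-r})$. By (2.3) and $\sum_jw_j^{(m-l)}=1$,
$$
\sum_jw_j^{(m)}q_l(\mu_j)=\prod_{r=1}^l\Delta_{m-r},\qquad 1\le l\le m.
$$
A polynomial $h$ of degree at most $m$ equals $h(\sigma_{m-1})$ plus a combination of $q_1,\dots,q_m$, with coefficients bounded in terms of $h$ and $R$. Hence, uniformly over such orbits,
$$
\sum_jw_j^{(m)}h(\mu_j)=h(\sigma_{m-1})+O(\varepsilon).
$$
Taking $h(z)=\prod_j(z-\mu_j)$ shows that $\sigma_{m-1}=\mu_i+O(\varepsilon)$ for some $i$. Taking for $h$ the Lagrange basis polynomials for the nodes $\mu_j$ then gives $w^{(m)}=e_i+O(\varepsilon)$. So $w^{(m)}\in T$ for a sufficiently small $\varepsilon=\varepsilon(R)$.

Now let $p=m(\lfloor2R/\varepsilon\rfloor+1)$. A monotone sequence of $p$ steps in $[-R,R]$ contains $m$ consecutive steps of total length less than $\varepsilon$. ∎

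**Theorem 2.6.** *For almost every $w\in W\setminus S$, the sequence $\sigma_k$ is infinite and unbounded.*

*Proof.* Consider the $w\in Z_k(L)$ with $|\sigma_l|\le R$ for $l\le k$. By Lemma 2.5, their itineraries do not contain $p$ consecutive equal signs. So there are at most $2^k(1-2^{-p})^{\lfloor k/p\rfloor}$ such itineraries. By (2.7), the $\nu$-measure of these $w$ is at most
$$
c\,(1-2^{-p})^{\lfloor k/p\rfloor}(1+L+k)^{m-1},
$$
which tends to zero as $k\to\infty$. Taking the union over integers $L$ and $R$ shows that the points of $W^*\setminus S$ with infinite bounded sequences $\sigma_k$ form a null set. Finite orbits form a null set by (2.6). ∎

### 2.4. Density of the convergent orbits

We now come to the main result.

**Theorem 2.7.** *The open set $S$ is dense in $W$.*

*Proof.* Call a nonempty connected open subset of $W^*\setminus S$ *bad*. We must show that no bad set exists. Suppose that $U$ is bad.

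*Step 1: no iterate of a point of $U$ has $\sigma\in\{\mu_1,\dots,\mu_m\}$.* Suppose that $w\in U$ and $\sigma(w)=\mu_i$. Let $\tilde w\to w$ with $\sigma(\tilde w)\ne\mu_i$. Then $(\mu_i-\sigma(\tilde w))g(\tilde w)\to w_i\ne0$, so $f(\tilde w)\to e_i\in T$. This contradicts $U\cap S=\emptyset$.

If $f^k$ is defined at $w\in U$, then by Lemma 2.2 it maps a small ball around $w$ onto a bad set. So the same conclusion holds for $w^{(k)}$.

*Step 2: $g$ does not vanish on $U$.* Suppose that $g(w)=0$ with $w\in U$. Since $g$ is rational and not identically zero, there is a segment $w(t)\in U$, $0\le t\le1$, with $w(0)=w$ and $g(w(t))\ne0$ for $t>0$. Where they are defined, put
$$
z_k(t)=f^k(w(t)),\qquad s_k(t)=\sigma(z_k(t)).
$$
As $t\downarrow0$, $s_1(t)$ tends to $+\infty$ or to $-\infty$. The two cases are exchanged by $\mu_j\mapsto-\mu_j$, so we assume the first. By (2.3), $z_1=O(s_1)$.

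Suppose that $s_k\to+\infty$ and $z_k=O(s_k)$ as $t\downarrow0$. We have
$$
\frac1{\mu_j-s_k}=-\frac1{s_k}-\frac{\mu_j}{s_k^2}+O(s_k^{-3}).
$$
The entries of $z_k$ sum to $1$ and $\sigma(z_k)=s_k$, so
$$
g(z_k)=-\frac2{s_k}+O(s_k^{-2}),\qquad s_{k+1}=\frac{s_k}2+O(1),\qquad z_{k+1}=O(s_{k+1}).
$$
By induction, for every fixed $k\ge1$,
$$
s_k(t)\to+\infty\ \text{ as }t\downarrow0,\qquad g(z_k(t))<0\ \text{ for small }t>0. \tag{2.8}
$$

Let $\mu_*$ be the largest real $\mu_j$, and shorten the segment so that $s_1>\mu_*$ on $(0,1]$. Assume that $z_k$ is defined and $s_k>\mu_*$ on all of $(0,1]$. Then $g(z_k(t))$ is continuous there, and negative for small $t$.

If $g(z_k(t))$ had a first zero $t_0$, then $s_{k+1}=s_k+1/g(z_k)$ would pass continuously from $+\infty$ to $-\infty$ on $(0,t_0)$. It would take the value $\mu_*$, contrary to Step 1. Hence $g(z_k)<0$ on $(0,1]$, so $z_{k+1}$ is defined there and $s_{k+1}<s_k$. By (2.8), continuity, and Step 1, we also have $s_{k+1}>\mu_*$ on $(0,1]$.

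It follows by induction that $s_1(1),s_2(1),\dots$ is a decreasing sequence bounded below by $\mu_*$. Lemma 2.5 gives $w(1)\in S$, a contradiction.

*Step 3: comparison of volumes.* By Steps 1 and 2, $U\subset\Omega$, and $g$ has constant sign on the connected set $U$. The set $f(U)$ is again bad. Hence all points of $U$ have infinite orbits with one and the same itinerary. For every $L$, applying (2.7) with $M=1$ and letting $k\to\infty$ gives $\nu(U\cap\{\Psi\le L\})=0$. This is impossible for a nonempty open set $U$. ∎

## 3. Applications

### 3.1. Generalized eigenvalue problem

**Corollary 3.1.** *Under Assumption 2.1, and in particular for symmetric $A$ and symmetric positive definite $B$, the successful starts contain an open dense subset of $V$. Moreover, for every $\lambda_0\in\mathbb R$:*

(a) *the successful $x_0$ contain an open dense subset of the real hyperplane $e_s^Tx=1$;*

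(b) *for almost every $x_0$ in this hyperplane, either the start is successful or the sequence $\lambda_k$ is infinite and unbounded.*

*Proof.* We may assume that $m\ge2$ and that $\lambda_0$ is not an eigenvalue. By (2.2), the map $x_0\mapsto w(x_1)$ is an affine map onto $W$ followed by a projective transformation of $W$. It is defined off a hyperplane. Taking preimages under it preserves open dense sets, null sets, and sets of positive measure. It is also jointly continuous in $(x_0,\lambda_0)$. By Theorems 2.6 and 2.7, it suffices to show that a start with $w(x_1)\in S$ is successful.

Suppose that no $\lambda_k$ is an eigenvalue. By Lemma 2.3 all iterates are defined, and for some $i$ the numbers $r_k=\rho_i(w(x_k))$ tend to zero quadratically. Also $\lambda_k=\mu_i+O(r_k)$ and $w_i(x_k)=1+O(r_k)$. By (2.2), $P_\mu x_{k+1}=O(r_k)$ for every eigenvalue $\mu\ne\mu_i$, and
$$
P_{\mu_i}x_k=w_i(x_k)\,x_*,\qquad x_*=P_{\mu_i}x_0/w_i(x_0).
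$$
Hence $(x_k,\lambda_k)$ converges R-quadratically to the zero $(x_*,\mu_i)$ of $F$. ∎

The corollary needs no hypothesis on eigenvalue gaps or on the condition number of $B$. It also allows multiple eigenvalues, at which the Jacobian is singular [17, Lem. 3.3].

### 3.2. Pencils with nonreal eigenvalues

The second alternative in Corollary 3.1(b) can occur with positive probability. The mechanism is that of riddled basins [1], [11]: a chaotic invariant set attracts nearby orbits on average.

**Theorem 3.2.** *Under Assumption 2.1, suppose that $\mu_1$ and $\mu_2=\overline{\mu_1}$ are nonreal and that*
$$
\max(|\mu_j-\mu_1|,|\mu_j-\mu_2|)>|\mu_1-\mu_2|,\qquad j=3,\dots,m. \tag{3.1}
$$
*Then, for every real $\lambda_0$ that is not an eigenvalue, the failing $x_0$ form a nowhere dense set of positive measure in the real hyperplane $e_s^Tx=1$.*

*Proof.* Nowhere density is Corollary 3.1(a). Exact hits of an eigenvalue occur on a null set, and convergence to a zero of $F$ forces the weights into $T$. So it suffices to show that $W\setminus S$ has positive measure.

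A real affine change of the $\mu_j$ does not change $f$, so let $\mu_{1,2}=\pm\mathrm i$. Write $w$ as a real multiple of
$$
\Big(\frac{e^{\mathrm i\varphi}}{2\mathrm i},\,-\frac{e^{-\mathrm i\varphi}}{2\mathrm i},\,z_3,\dots,z_m\Big).
$$
Then $(\varphi,z)$ are local coordinates wherever the entries of this vector have nonzero sum. For small $z$ we have $\sigma(w)=\cot\psi$, where
$$
\psi=\varphi+\chi(\varphi,z),\qquad \chi(\varphi,z)=\arg\Big(1+e^{-\mathrm i\varphi}\sum_{j\ge3}(\mu_j+\mathrm i)z_j\Big).
$$
With $h_j(\psi)=\cos\psi-\mu_j\sin\psi$, the iteration becomes
$$
\varphi_{l+1}=\varphi_l+\psi_l=2\varphi_l+\chi(\varphi_l,z^{(l)}),\qquad z_j^{(l+1)}=z_j^{(l)}/h_j(\psi_l). \tag{3.2}
$$
We regard the angles as real numbers. For small $z$, both $\chi$ and $\partial\chi/\partial\varphi$ are $O(\|z\|_\infty)$, and $\partial\chi/\partial z$ is bounded.

By Jensen's formula and (3.1),
$$
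\frac1{2\pi}\int_0^{2\pi}\log|h_j(\theta)|\,d\theta=\log\frac{\max(|\mu_j-\mathrm i|,|\mu_j+\mathrm i|)}2>0,\qquad j\ge3.
$$
Choose $\beta>0$ such that $3\beta$ is less than all these means. By Birkhoff's theorem for the doubling map, for almost every $\theta$ the averages of $\log|h_j(2^l\theta)|$ over $l$ converge to these means. Consequently $\log|h_j(2^l\theta)|=o(l)$. Hence there are $K\ge1$ and a set $G\subset[0,2\pi]$ of Lebesgue measure $|G|>0$ such that
$$
\prod_{q<l}|h_j(2^q\theta)|\ge\frac{e^{3\beta l}}K,\qquad |h_j(2^l\theta)|\ge\frac{e^{-\beta l}}K\qquad(\theta\in G,\ l\ge0,\ j\ge3). \tag{3.3}
$$

Let $r_l=re^{-2\beta l}$, and fix $z^{(0)}$ with $\|z^{(0)}\|_\infty\le\zeta$. We choose first $r<1$ and then $\zeta$ sufficiently small, independently of $\theta$ and $k$ below. Suppose that $\theta\in G$ and that
$$
|\varphi_l-2^l\theta|\le r_l,\qquad 0\le l\le k. \tag{3.4}
$$
We claim that
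$$
\|z^{(l)}\|_\infty\le2K\zeta e^{-3\beta l} \tag{3.5}
$$
for $l\le k+1$. Assume (3.5) up to an index $l\le k$. For $q\le l$ and small $\zeta$ we then have $|\psi_q-\varphi_q|\le r_q$, so
$$
\big|h_j(\psi_q)/h_j(2^q\theta)-1\big|\le cKre^{-\beta q}.
$$
For small $r$ these bounds sum to at most $1/2$. The product of the ratios therefore has modulus at least $1/2$, and (3.5) follows for $l+1$ from (3.3). We also obtain $|h_j(\psi_q)|\ge e^{-\beta q}/(2K)$.

Let a dot denote $d/d\varphi_0$. We next claim that (3.4) implies $|\dot\varphi_l|\le2^{l+1}$ for $l\le k$. If this holds up to $l$, then $|\dot\psi_q|=|\dot\varphi_{q+1}-\dot\varphi_q|\le6\cdot2^q$ for $q<l$. Hence
$$
|\dot z_j^{(l)}|\le|z_j^{(l)}|\sum_{q<l}\frac{|h_j'(\psi_q)\dot\psi_q|}{|h_j(\psi_q)|}\le cK^2\zeta e^{-2\beta l}2^l.
$$
It follows that $|\dot\varphi_{q+1}-2\dot\varphi_q|\le cK^2\zeta e^{-2\beta q}2^q$ for $q\le l$. Summing gives $|2^{-l-1}\dot\varphi_{l+1}-1|\le cK^2\zeta\le1$, which proves the claim.

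For each $\theta\in G$ and each $k$, there is a compact interval of values $\varphi_0$ on which (3.4) holds and which $\varphi_k$ maps onto $[2^k\theta-r_k,2^k\theta+r_k]$. This is clear for $k=0$. On the $k$th interval, $\varphi_{k+1}$ is continuous and $|\varphi_{k+1}-2\varphi_k|\le r_k$. Its range therefore contains the next target interval, and we pass to a subinterval. In particular, some $\varphi_0$ satisfies (3.4) together with $2^{-k}\varphi_k=\theta$.

Let $Y_k$ be the set of $\varphi_0\in[-1,2\pi+1]$ for which $k$ steps of (3.2) are defined and (3.5) holds for $l\le k$. We have shown that $2^{-k}\varphi_k$ maps the part of $Y_k$ where its derivative has modulus at most $2$ onto a set containing $G$. Thus $|Y_k|\ge|G|/2$. The sets $Y_k$ decrease, so $|\bigcap_kY_k|\ge|G|/2$.

By Fubini's theorem, (3.5) holds for all $l$ on a set of $(\varphi_0,z^{(0)})$ of positive measure. If $2K\zeta<1/2$, the two conjugate weights remain the largest in modulus along these orbits, so the orbits never enter $T$. ∎

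For $m=3$, condition (3.1) says that the triangle formed by the eigenvalues has an angle of less than $60^\circ$ at its real vertex. If the eigenvalues are simple and $m=n$, the hypotheses of the theorem persist under small perturbations of $A$ and $B$.

### 3.3. Three real eigenvalues

Let $m=3$ and $p(z)=\prod_j(z-\mu_j)$. For $\{i,j,l\}=\{1,2,3\}$, evaluating $\sum_qw_q(\mu_q-\mu_j)(\mu_q-\mu_l)$ in two ways gives the first of the identities
$$
p'(\mu_i)\,w_i=(\sigma-\mu_j)(\sigma-\mu_l)-D,\qquad \frac1g=-\frac{p(\sigma)}{p'(\sigma)-D}. \tag{3.6}
$$
The second follows from the first and the partial fraction expansions of $1/p$ and its derivative. Both hold whether or not the $\mu_j$ are real.

**Theorem 3.3.** *Under Assumption 2.1, suppose that $m\le3$ and that $\mu_1,\dots,\mu_m$ are real. Then, for every real $\lambda_0$, almost every real $x_0$ with $e_s^Tx_0=1$ is successful.*

*Proof.* The case $m=1$ is trivial. Otherwise we must show that $W\setminus S$ is null. For $m=2$, the map $f$ sends $t=w_1/w_2$ to $-t^2$, and the result follows.

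Let $m=3$ and normalize $(\mu_1,\mu_2,\mu_3)=(-a,0,b)$ with $a,b>0$. By (2.5) and (2.6), it suffices to show that
$$
E=\{w: D(w)>0\}\cap\bigcap_kZ_k(L)
$$
is null for every $L$. Along the orbit of any point of $E$ we have $D>0$, so the weights are not all of one sign.

*The sign pattern $(+,-,+)$ does not occur.* By (3.6), it would force $\sigma$ to lie outside $[-a,b]$. By symmetry let $\sigma>b$. With $d_j=\sigma-\mu_j$, the pattern also gives $D<d_2d_3$. Then $p'(\sigma)-D>d_1(d_2+d_3)$, so the next step $\Delta$ satisfies $0<-\Delta<d_2d_3/(d_2+d_3)$. Hence
$$
\sigma+\Delta>b,\qquad \Delta^2<(d_2+\Delta)(d_3+\Delta).
$$
The inequalities $\sigma>b$ and $D<d_2d_3$ therefore persist. So $\sigma_k$ is decreasing and bounded, contrary to Lemma 2.5.

Call a time $l$ *regular* if $w^{(l)}$ has the pattern $(-,+,-)$, and *exceptional* otherwise. At an exceptional time the weights have exactly one sign change.

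*Exceptional times restrict the preimages.* Suppose that $l+1$ is exceptional. The numbers
$$
y_j=w_j^{(l)}(\mu_j-\sigma_l)=w_j^{(l+1)}(\mu_j-\sigma_l)^2/\Delta_l
$$
have one sign change. They satisfy $\sum_jy_j=0$ and $\sum_j\mu_jy_j=-D(w^{(l)})<0$, so $y_1>0$. Thus $w^{(l+1)}$ determines the sign of $\Delta_l$, and hence determines $w^{(l)}$.

For given $w^{(k)}$, the reversed orbits of points of $E$ therefore form a binary tree that does not branch at exceptional times. A random descent reaches a given leaf with at least $q$ exceptional times among $1,\dots,k$ with probability at least $2^{q-k}$. So there are at most $2^{k-q}$ such leaves.

*Regular times decrease a potential.* Let $\alpha_1=b/(a+b)$ and $\alpha_3=a/(a+b)$. For $w$ with pattern $(-,+,-)$ put $X_j=|w_j|/\alpha_j$, $j=1,3$, and
$$
\xi(w)=\log\frac{w_2}{X_1^{\alpha_1}X_3^{\alpha_3}}=\log\frac{1+\alpha_1X_1+\alpha_3X_3}{X_1^{\alpha_1}X_3^{\alpha_3}}.
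$$
Then $0<\xi\le\Psi$. With $t_j=X_j/w_2$ we have $\xi\ge\sum_{j=1,3}\alpha_j(t_j-1-\log t_j)$. So $\xi\le\varepsilon\le1$ implies $|\log t_j|\le c\sqrt\varepsilon$, and
$$
\nu\{\xi\le\varepsilon\}\le c\varepsilon. \tag{3.7}
$$

If $l$ and $l+1$ are regular, all the factors $\Delta_l/(\mu_j-\sigma_l)$ are positive. Hence $\sigma_l\notin[-a,b]$, the sign of $\Delta_l$ is opposite to that of $\sigma_l$, and
$$
\xi(w^{(l)})-\xi(w^{(l+1)})=-\alpha_1\log(1+a/\sigma_l)-\alpha_3\log(1-b/\sigma_l)\ge c/\sigma_l^2. \tag{3.8}
$$
The inequality holds because the middle expression is a uniformly convex function of $1/\sigma_l\in(-1/a,1/b)$ with a double zero at $0$.

Call $l$ a *turn* if $\Delta_l\Delta_{l+1}<0$. If $l$ is a turn and $l,l+1,l+2$ are regular, then $\sigma_l$ and $\sigma_{l+1}$ lie on opposite sides of $[-a,b]$. By symmetry let $\sigma_l>b$. Put $\tau=-\sigma_{l+1}>a$ and $\delta=\sigma_l+\tau$. By (3.6), at $w^{(l+1)}$ we have
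$$
abX_1=\delta^2-\tau(\tau+b)\ge\delta\sigma_l,\qquad ab(X_3-X_1)=\tau(a+b).
$$
Thus $X_1\ge\sigma_l^2/(ab)$ and $1\le X_3/X_1\le1+(a+b)/\sigma_l$, so
$$
\xi(w^{(l+1)})\le1/X_1+c\,(X_3/X_1-1)^2\le c/\sigma_l^2.
$$
Together with (3.8), this gives $\xi(w^{(l+1)})\le\kappa\,\xi(w^{(l)})$ for a constant $\kappa<1$.

*Counting.* For large $k$, divide $E$ into three parts.

1. The points with fewer than $k/4$ turns in their itinerary of length $k$. They have at most $2\cdot2^{0.82k}$ itineraries.
2. The points with at least $\sqrt k$ exceptional times among $1,\dots,k$. On them $f^k$ is at most $2^{k-\sqrt k}$-to-one.
3. The remaining points.

By (2.7), the measures of the first two parts tend to zero. In the third part, the regular times among $0,\dots,k$ form at most $\sqrt k+2$ runs, and each exceptional time affects at most three turns. So some run contains at least $\sqrt k/8$ turns together with their two successors. At the end of that run, $\xi\le(L+ck)\kappa^{\sqrt k/8}$. By (3.7) and (2.6), the third part has measure at most $c(k+1)(L+ck)\kappa^{\sqrt k/8}$, which also tends to zero. ∎

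We have not been able to remove the restriction $m\le3$.

### 3.4. Random rounding errors

When rounding errors are treated as random, density is the property that matters. We write the computed iterates as
$$
\widehat v_k=\widetilde v_k+\varepsilon_k,\qquad k\ge1.
$$
Here $\widetilde v_k\in V$ is obtained from $\widehat v_{k-1}$ with an inexact residual and an inexact solver, and $\varepsilon_k$ is the error in adding the correction, as in [17, (2.2)]. Let $N$ be the exact Newton map. We assume that the random sequence is infinite and has the following properties.

- **(R1)** Given the past, including $\widetilde v_k$, the point $\widehat v_k$ is uniformly distributed in the ball of $V$ with center $\widetilde v_k$ and radius $u\|\widetilde v_k\|_2$, where $u>0$.
- **(R2)** For every $\delta>0$ and every compact set $Q\subset V$ on which $J$ is nonsingular, there is $p>0$ such that $\|\widetilde v_{k+1}-N(\widehat v_k)\|_2\le\delta$ with conditional probability at least $p$ whenever $\widehat v_k\in Q$.

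This model is an idealization and does not describe deterministic rounding.

**Corollary 3.4.** *Let Assumption 2.1 hold, let the eigenvalues be simple, and let $U\subset V$ be an open set containing the real zeros of $F$. Under* (R1) *and* (R2)*, from every start and with probability one, either $\widehat v_k\in U$ for some $k$ or $\|\widetilde v_k\|_2\to\infty$.*

*Proof.* The starts whose exact Newton orbit reaches $U$ are dense in $V$. For $m\ge2$ this follows from Corollary 3.1, since exact hits of an eigenvalue form a null set. For $m=1$ and $\lambda_0$ not an eigenvalue, $e_s^T$ is a left eigenvector of $B^{-1}A$ for the simple eigenvalue $\lambda_1=\mu_1$. Then (2.1) with $k=1$ has the eigenpair as its unique solution.

Fix $R$. Choose finitely many such starts so that every $v\in V$ with $\|v\|_2\le R$ is within $u/2$ of one of them. Let $v^0,\dots,v^l$ be the exact orbit of one of these starts, with $v^l\in U$. Working backward, choose closed balls $Q_j\subset V$ with centers $v^j$ and radii $r_j\le u/2$ such that $Q_l\subset U$ and, for $j<l$, $J$ is nonsingular on $Q_j$ and $N(Q_j)$ lies within $r_{j+1}/2$ of $v^{j+1}$.

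If $\widetilde v_k$ is within $u/2$ of $v^j$, then the ball in (R1) contains $Q_j$, because $\|\widetilde v_k\|_2\ge1$. So $\widehat v_k\in Q_j$ with conditional probability bounded away from zero. If $\widehat v_k\in Q_j$ with $j<l$, then by (R2), $\widetilde v_{k+1}$ is within $u/2$ of $v^{j+1}$ with conditional probability bounded away from zero.

Thus, whenever $\|\widetilde v_k\|_2\le R$, the set $U$ is reached within a fixed number of steps with conditional probability at least some $p_R>0$. By the conditional Borel–Cantelli lemma, $U$ is almost surely reached if $\|\widetilde v_k\|_2\le R$ infinitely often. Now let $R$ run through the integers. ∎

We may take for $U$ the union of the open balls in which the local analysis of [17] starts. Under the conditioning and solver assumptions of [17, Cor. 3.4], its bound on the limiting accuracy applies once $U$ has been reached.

## 4. Examples

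In both examples $n=m=3$, $B=I$, and $s=1$. By (2.5) and (3.6), the eigenvalue approximations satisfy
$$
\lambda_{k+1}=\lambda_k-\frac{p(\lambda_k)}{p'(\lambda_k)-(\lambda_k-\lambda_{k-1})^2},\qquad k\ge2, \tag{4.1}
$$
where $p$ is the characteristic polynomial.

*Example 1.* Let
$$
A=\begin{bmatrix}0&1&0\\0&0&1\\-2&2&0\end{bmatrix},\qquad p(z)=z^3-2z+2.
$$
The scalar Newton method for $p$ has the attracting cycle $0\mapsto1\mapsto0$, so it fails on an open set. By Corollary 3.1, refinement has no open set of failures, although (4.1) differs from the scalar method by only one term.

The eigenvalues are approximately $-1.769$ and $0.885\pm0.590\,\mathrm i$. The two sides of (3.1) are approximately $2.72$ and $1.18$. Hence, for $(A,I)$ and all nearby real pencils, refinement fails on a nowhere dense set of positive measure.

*Example 2.* Bounded failing orbits exist even in the symmetric case. Let
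$$
A=\begin{bmatrix}0&1&0\\1&0&1\\0&1&0\end{bmatrix},\qquad p(z)=z^3-2z,\qquad \eta=\sqrt{8/7}.
$$
The polynomial $p+\eta$ has discriminant $32-27\eta^2=\eta^2$. So it has three real zeros $\sigma_0,\sigma_1,\sigma_2$, which we can order cyclically so that their successive differences satisfy $\Delta_0\Delta_1\Delta_2=\eta$. With indices modulo $3$,
$$
p(\sigma_k)=-\eta,\qquad p'(\sigma_k)-\Delta_{k-1}^2=-\Delta_{k-1}\Delta_k-\Delta_{k-1}^2=\Delta_{k-1}\Delta_{k+1}.
$$
Thus (4.1) has a real cycle of period three, and (3.6) gives the corresponding vectors. The words "almost every" therefore cannot be dropped from Corollary 3.1(b) or Theorem 3.3.

Theorem 3.3 also covers the $3\times3$ pencil of [17, sect. 4, Ex. 1]. The extreme ill conditioning of $B$ in that example plays no role in exact arithmetic.

## 5. Conclusions

For a real pencil with $B^{-1}A$ diagonalizable, Newton refinement in exact real arithmetic succeeds from an open dense set of starts whenever there is a real solution to find. Outside a null set, failure is accompanied by unbounded eigenvalue approximations. An isolated conjugate pair of eigenvalues can make the failing starts a nowhere dense set of positive measure. For simple eigenvalues and our model of random rounding errors, the iterates almost surely reach the region of local convergence unless they tend to infinity.

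For symmetric definite pencils we proved convergence from almost every start only when $m\le3$. Whether this holds for all $m$, as Barna's theorem suggests, is open. We also do not know whether (3.1) gives the exact threshold for failure with positive probability when $m=3$.
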